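\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}

\begin{document}
\title{Short Proofs of Makespan Bounds for Non-clairvoyant\\
Parallel Machine Scheduling with Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Tan announced six theorems on deterministic non-clairvoyant makespan
minimization on identical machines, where all jobs are available at time zero and
their processing times are predicted up to a factor $\alpha$. We derive their main
result, the bound on the algorithm LPPT for any number of machines, from Graham's
inequality and a single double count. We also give short, complete proofs of the
other five theorems.
\end{abstract}

\section{Introduction}

A scheduler rarely knows how long a job will take, but it often has an estimate.
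The study of algorithms with prediction \cite{MV22} asks how much such estimates
are worth, and how quickly their value falls as they become less accurate.

We consider the following model. Jobs $J_1,\ldots,J_n$, all present at time zero,
have to be run on $m\ge 2$ identical machines $M_1,\ldots,M_m$ so that the last
completion time, or \emph{makespan}, is as small as possible. The scheduler learns
the processing time (or \emph{length}) $p_j>0$ of $J_j$ only when $J_j$ finishes,
but it has a prediction $q_j>0$ from the outset. In the non-preemptive case a
started job runs to its end. In the preemptive case it may be interrupted and
continued on any machine. The quality of the predictions is measured by the
\emph{error}
$$\max_{1\le j\le n}\max\left\{\frac{p_j}{q_j},\frac{q_j}{p_j}\right\}.$$

We write $C$ for the makespan of an algorithm and $T$ for the optimal makespan. For
$\alpha\ge1$, the \emph{competitive ratio} is the supremum of $C/T$ over instances
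of error at most $\alpha$. Our hard instances have error exactly $\alpha$, so the
results also hold if only such instances are admitted. Throughout,
$$r=\alpha^2 .$$
All algorithms are deterministic, and \emph{optimal} means best among deterministic
algorithms.

Bampis et al.\ \cite{BKLP23} introduced this problem, proved the first lower
bounds, and analyzed two algorithms: Longest Predicted Processing Time (LPPT) and,
with preemption, Predicted Proportional Round Robin (PPRR). Chen and Tan
\cite{CT25} announced improvements in six theorems. We regard their bound on LPPT
for general $m$ as the main one. It states that the competitive ratio is at most
\begin{equation}\label{eq:f}
f(r)=\begin{cases}
1+\frac{(m-1)r}{3m}, & 1\le r\le \frac{3m}{m+2},\\[3pt]
\frac{1+r}{2}, & \frac{3m}{m+2}\le r\le \frac{3m-2}{m},\\[3pt]
2-\frac1m, & r\ge \frac{3m-2}{m},
\end{cases}
\end{equation}
and that LPPT is optimal for $r\ge m$. The paper \cite{CT25} is an extended
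abstract without proofs. The bound is quoted in \cite{XCT26}, but we know of no
published proof of it.

We prove all six theorems at full strength and keep their numbering. For the main
one, we give a job the weight $1/k$ if its machine holds $k$ jobs in an optimal
schedule. Before the last job starts, some machine of LPPT carries weight less
than $1$, and the bound follows by asking whether that machine holds one job or
several. The result is strictly better than \eqref{eq:f} when $m\ge4$ and
$\frac{3m}{m+2}<r<3$. The same weights give the exact ratios on two and three
machines. Section~2 treats the non-preemptive case and Section~3 the preemptive
case. The only result used without proof is McNaughton's formula, in Section~3.

The closest earlier arguments are Graham's. Inequality \eqref{eq:graham} below is
his list scheduling bound \cite{G66}. The distinction between two and three jobs
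on an optimal machine, and the examples that we adapt for small $r$, come from his
analysis of LPT \cite{G69}. Comparing two partitions through reciprocal block sizes
is a folklore device, and weighting arguments are standard in bin packing. Hiding a
long job among indistinguishable ones is the usual non-clairvoyant adversary
\cite{SWW95,BKLP23}.

Among related work, Achugbue and Chin \cite{AC81} analyze list scheduling when all
lengths are within a fixed factor of each other. Zhao and Zomaya \cite{ZZ26} give
upper and lower makespan bounds under a refined notion of smoothness. Xiao, Chen
and Tan \cite{XCT26} study the rule underlying LPPT when the error is the number of
inversions in the predicted order. Their analysis puts the optimal schedule in a
normal form, tracks the placement of successive jobs, and inducts on $m$. None of
these steps is needed for the error measure considered here.

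\section{Non-preemptive Scheduling}

We begin with the lower bound, for which one family of instances suffices. Put
$$\ell(r)=\min\left\{1+\frac{r-1}{\max\{2,r\}},\ 2-\frac1m\right\}
=\begin{cases}
\frac{1+r}{2}, & 1\le r\le2,\\[2pt]
2-\frac1r, & 2\le r\le m,\\[2pt]
2-\frac1m, & r\ge m.
\end{cases}$$

\begin{theorem}\label{thm:lb}
Every deterministic non-preemptive algorithm on $m$ machines has competitive ratio
at least $\ell(r)$.
\end{theorem}

\begin{proof}
Let $\rho=\min\{r,m\}$ and $x=\max\{1,\rho-1\}$. Present $2m-1$ jobs, each with
prediction $\alpha$, so that every length in $[1,r]$ is admissible. Reserve $m-1$
copies of the length $1$ for $M_1$, and one copy of the length $x$ for each other
machine. When a job starts, give it an unused length reserved for its machine,
treating simultaneous starts in any order. Only $2m-2$ lengths are reserved, so
some job starts on a machine whose reserve is used up. Give the first such job the
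length $\rho$, and give the remaining jobs the unused lengths.

That job starts no earlier than $\min\{m-1,x\}=x$, so $C\ge x+\rho$. Placing it
alone and pairing each $x$ with a $1$ gives $T\le x+1=\max\{2,\rho\}$. Hence
$C/T\ge1+(\rho-1)/\max\{2,\rho\}=\ell(r)$.
\end{proof}

We turn to the main theorem. LPPT starts the jobs in non-increasing order of
$q_j$, each as soon as a machine is free. Ties are broken arbitrarily.

\begin{theorem}\label{thm:ub}
The competitive ratio of LPPT on $m$ machines is at most
\begin{equation}\label{eq:u}
\min\left\{2-\frac1m,\ \max\left\{\ell(r),\ 1+\frac{(m-1)r}{3m}\right\}\right\}.
\end{equation}
In particular it is at most $f(r)$, and LPPT is optimal when $\alpha\ge\sqrt m$.
\end{theorem}

\begin{proof}
Number the jobs in the order in which they start. Deleting all jobs after one that
finishes last preserves $C$ and does not increase $T$, so assume that $J_n$
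finishes last. Since $p_n\le\alpha q_n\le\alpha q_j\le rp_j$, we may scale the
instance so that
$$p_n=r\qquad\text{and}\qquad p_j\ge1\quad\text{for all }j.$$
Let $s$ be the start time of $J_n$. If $s=0$ then $C=T$, so let $s>0$. Let $B_i$ be
the set of jobs other than $J_n$ that LPPT puts on $M_i$. No machine idles before
$s$, so each $B_i$ has total length at least $s$. Thus $n>m$, which gives
$T\ge\max\{2,r\}$. Also $mT\ge ms+r$, which gives
\begin{equation}\label{eq:graham}
C=s+r\le T+\frac{m-1}{m}\,r\le\left(2-\frac1m\right)T .
\end{equation}

Fix an optimal schedule, and give a job the \emph{weight} $1/k$ if its machine in
that schedule holds $k$ jobs. The weights sum to at most $m$, and $J_n$ has
positive weight. Hence some $B_i$ has weight less than $1$.
\begin{itemize}
\item If this $B_i$ is a single job, then that job has length at least $s$ and
shares its optimal machine with another job. So $T\ge s+1$, that is,
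$C\le T+r-1$. Together with $T\ge\max\{2,r\}$ and \eqref{eq:graham}, this gives
$C/T\le\ell(r)$.
\item If this $B_i$ has two or more jobs, then one of them has weight less than
$\frac12$. So $T\ge3$, and \eqref{eq:graham} gives $C/T\le1+\frac{(m-1)r}{3m}$.
\end{itemize}
This proves \eqref{eq:u}. The bound $f(r)$ follows because
$\ell(r)\le\frac{1+r}2$, and $\frac{1+r}2\le1+\frac{(m-1)r}{3m}$ exactly when
$r\le\frac{3m}{m+2}$. For $r\ge m$ the bound $2-\frac1m$ matches
Theorem~\ref{thm:lb}.
\end{proof}

If $m\ge4$ and $\frac{3m}{m+2}<r<3$, then $2<r<m$, and both terms of the maximum
in \eqref{eq:u} are below $\min\{\frac{1+r}2,2-\frac1m\}=f(r)$. This is the
improvement mentioned in the introduction.

For two and three machines we keep the normalization and the weights of the last
proof. As shown there, $T\ge s+1$ implies $C/T\le\ell(r)$. By \eqref{eq:graham},
$T\ge r+2$ implies
$$\frac CT\le a_m(r):=1+\frac{(m-1)r}{m(r+2)}.$$
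The next lemma covers the remaining situation when $r\le2$.

\begin{lemma}\label{lem}
Let $m\in\{2,3\}$, $r\le2$ and $T<\min\{s+1,\,r+2\}$. Then $m=3$ and
$$\frac CT\le b(r):=\begin{cases}
\frac{5+2r}{6}, & r\le\frac32,\\[3pt]
\frac{3+2r}{3+r}, & r\ge\frac32.
\end{cases}$$
\end{lemma}

\begin{proof}
Since $T<r+2\le4$, every weight is $1$, $\frac12$ or $\frac13$, and $J_n$ has
weight at least $\frac12$. Call a job of weight $\frac13$ \emph{short}; its length
is at most $T-2$. A proper subset of the jobs of an optimal machine has total length
at most $T-1<s$, so it is not one of the sets $B_i$. A set $B_i$ of weight less
than $1$ is therefore not a single job. It consists of two jobs, with weights
$\frac13,\frac13$ or $\frac13,\frac12$. Such a set exists, so $T\ge3$. We claim
that $m=3$ and
\begin{equation}\label{eq:two}
s\le2T-2-r,\qquad\qquad s\le T-\tfrac12\ \text{ if } r\le\tfrac32 .
\end{equation}

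Suppose that some $B_i$ consists of two short jobs. They lie on different optimal
machines, neither of which holds $J_n$, so $m=3$. Moreover $s\le2T-4$. This gives
the first inequality because $r\le2$, and the second because $T<r+2\le\frac72$
when $r\le\frac32$.

Otherwise every $B_i$ has weight at least $\frac56$, so $\frac56m+\frac12\le m$.
This forces $m=3$ and equality throughout: $J_n$ has weight $\frac12$, and each
$B_i$ consists of a short job and a job of weight $\frac12$. The optimal machines
thus hold the three short jobs, $J_n$ with a partner, and one further pair. The
set $B_i$ containing the partner gives $s\le(T-r)+(T-2)$. The other two sets
together consist of the further pair and two short jobs, so $2s\le T+(T-1)$. This
proves the claim.

For $r\le\frac32$, \eqref{eq:two} and $T\ge3$ give
$C/T\le1+(r-\frac12)/3=\frac{5+2r}{6}$. For $r\ge\frac32$, use $C\le2T-2$ from
\eqref{eq:two} and $C\le T+\frac{2r}3$ from \eqref{eq:graham}. Adding $r$ times the
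first to $3$ times the second gives $(3+r)C\le(3+2r)T$.
\end{proof}

Each tight example below is a non-increasing \emph{list} of lengths ending in $1$,
together with one more job of length $r$. A listed job of length $p$ has prediction
$\alpha p$, and the extra job has prediction $\alpha$, so the error is $\alpha$.
The extra job cannot be told apart from the unit jobs before it starts, and we let
it be the one of them that starts last. LPPT then runs the list in order, starts
the extra job at some time $s$, and has $C\ge s+r$.

\begin{theorem}\label{thm:m2}
The competitive ratio of LPPT on two machines equals
$$\begin{cases}
\frac{4+3r}{4+2r}, & 1\le r<\sqrt2,\\[3pt]
\frac{1+r}{2}, & \sqrt2\le r<2,\\[3pt]
\frac32, & r\ge2.
\end{cases}$$
In particular, LPPT is optimal when $\alpha\ge\sqrt[4]2$.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:lb} and~\ref{thm:ub} settle $r\ge2$. For $r\le2$,
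Lemma~\ref{lem} shows that $T\ge s+1$ or $T\ge r+2$, so the ratio is at most
$\max\{\ell(r),a_2(r)\}$. Here $a_2(r)=\frac{4+3r}{4+2r}$, which exceeds
$\ell(r)=\frac{1+r}2$ exactly when $r^2<2$. The value $\ell(r)$ is attained by
Theorem~\ref{thm:lb}. The value $a_2(r)$ is attained by the list
$1+\frac r2,1+\frac r2,1,1$, for which $s=2+\frac r2$, while putting the first two
jobs together gives $T=2+r$.
\end{proof}

\begin{theorem}\label{thm:m3}
Let $r_0=\frac{1+\sqrt{17}}4$. The competitive ratio of LPPT on three machines
equals
$$\begin{cases}
\frac{6+5r}{6+3r}, & 1\le r<r_0,\\[3pt]
\frac{5+2r}{6}, & r_0\le r<\frac32,\\[3pt]
\frac{3+2r}{3+r}, & \frac32\le r<\sqrt3,\\[3pt]
\frac{1+r}{2}, & \sqrt3\le r<2,\\[3pt]
2-\frac1r, & 2\le r<3,\\[3pt]
\frac53, & r\ge3.
\end{cases}$$
In particular, LPPT is optimal when $\alpha\ge\sqrt[4]3$.
\end{theorem}

\begin{proof}
For $2\le r\le3$ we have $1+\frac{2r}9\le2-\frac1r$, since $(2r-3)(r-3)\le0$. So
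\eqref{eq:u} equals $\ell(r)$ for all $r\ge2$.

For $r\le2$, Lemma~\ref{lem} and the remarks before it bound the ratio by
$\max\{\ell(r),a_3(r),b(r)\}$, where $a_3(r)=\frac{6+5r}{6+3r}$. This maximum is
the stated function. Indeed, $a_3(r)<\frac{3+2r}{3+r}$ and
$\frac{1+r}2\le\frac{5+2r}6$ on $[1,2]$, while
$$a_3(r)>\frac{5+2r}6\iff2r^2-r-2<0\iff r<r_0,\qquad
\frac{3+2r}{3+r}>\frac{1+r}2\iff r^2<3 .$$

The last three branches equal $\ell(r)$, so Theorem~\ref{thm:lb} shows that they
are attained and that LPPT is optimal there. The first three are attained, in
order, by the following lists $p_1,\ldots,p_6$ with $p_7=r$. The third column gives
an optimal schedule by job indices.
$$\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c}
p_1,\ldots,p_6 & s & \text{optimal schedule} & T\\ \hline
1+\frac{2r}3,\ 1+\frac{2r}3,\ 1+\frac r3,\ 1+\frac r3,\ 1,\ 1
 & 2+\frac{2r}3 & \{1,3\},\{2,4\},\{5,6,7\} & 2+r\\
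\frac32,\ \frac32,\ \frac32,\ 1,\ 1,\ 1
 & \frac52 & \{1,2\},\{3,7\},\{4,5,6\} & 3\\
1+\frac r3,\ 1+\frac r3,\ 2-\frac r3,\ \frac{2r}3,\ 1,\ 1
 & 2+\frac r3 & \{1,2\},\{3,7\},\{4,5,6\} & 2+\frac{2r}3
\end{array}$$
Each list is non-increasing on the range of its branch. Up to ties, LPPT forms the
pairs $\{1,6\},\{2,5\},\{3,4\}$, all of length $s$, and $(s+r)/T$ is the claimed
value.
\end{proof}

\section{Preemptive Scheduling}

As in \cite{BKLP23,CT25}, jobs may share machines: at any time each job runs at a
speed in $[0,1]$, and the speeds sum to at most $m$. Let $P=\sum_jp_j$.
McNaughton's formula \cite{M59} states that the optimal preemptive makespan is
$$T=\max\left\{\max_jp_j,\ \frac Pm\right\}.$$
The lower bound carries out the averaging argument indicated in \cite{CT25}.

\begin{theorem}\label{thm:plb}
Every deterministic preemptive algorithm on $m$ machines has competitive ratio at
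least
$$\max\left\{2-\frac1m-\frac{(m-1)^2}{m\lfloor(m-1)r\rfloor},\
\frac{\lceil(m-1)r\rceil+mr-m+1}{r+\lceil(m-1)r\rceil}\right\}.$$
\end{theorem}

\begin{proof}
Run the algorithm on $N+1$ unit jobs, each with prediction $\alpha$. A last job
finishes at some time $t\ge(N+1)/m$. Now change the length of that job to
$\rho\in[1,r]$. The algorithm sees no difference before time $t$, so on the new
instance
$$C\ge\frac{N+1}m+\rho-1,\qquad T=\max\left\{\rho,\frac{N+\rho}m\right\}.$$
The choice $N=\lfloor(m-1)r\rfloor$, $\rho=N/(m-1)$ has $T=\rho$ and gives the first
term. The choice $N=\lceil(m-1)r\rceil$, $\rho=r$ has $T=(N+r)/m$ and gives the
second.
\end{proof}

We recall PPRR in the form given in \cite{CT25}.

\medskip
\noindent{\bf Algorithm PPRR} (\cite{BKLP23})

A job that has been declared \emph{mandatory} keeps a machine to itself until it
finishes. Initially no job is mandatory. At time zero and at every completion, let
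$g$ be the number of machines not held by mandatory jobs, and let
$q_{(1)}\ge\cdots\ge q_{(h)}$ be the predictions of the unfinished non-mandatory
jobs.
\begin{enumerate}
\item Let $d$ be the largest $k$ with $1\le k\le\min\{g,h\}$ and
\begin{equation}\label{eq:test}
(g-k)\,q_{(k)}\ge\sum_{i>k}q_{(i)},
\end{equation}
or $d=0$ if there is none. Declare the first $d$ of these jobs mandatory.
\item If $d<h$, put $\lambda=(g-d)/\sum_{i>d}q_{(i)}$ and run each remaining job
$J_j$ at speed $\lambda q_j$.
\end{enumerate}

If $h\le g$ then $d=h$. If $h>g\ge1$, then \eqref{eq:test} fails for $k=g$, so
$d<g$, and its failure for $k=d+1$ says that $\lambda q_{(d+1)}<1$. Thus $g$ stays
positive while non-mandatory jobs remain, and the speeds in Step~2 are feasible.
They sum to $g-d$, so \emph{all $m$ machines are fully used whenever a
non-mandatory job is running}. The analysis needs only this fact and the state of
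the schedule at the first completion.

\begin{theorem}\label{thm:pub}
The competitive ratio of PPRR on $m$ machines is at most
$2-\frac1m-\frac{m-1}{mr}$. If $(m-1)r$ is an integer, then PPRR is optimal.
\end{theorem}

\begin{proof}
Let $J_n$ be a job that finishes last. If it is declared mandatory at time zero,
then $C=p_n\le T$. Otherwise, let $\lambda$ be the value computed at time zero and
let $t$ be the first completion time. Every job $J_j$ declared mandatory at time
zero has $\lambda q_j\ge1$, by \eqref{eq:test} with $k=d$. So before time $t$ every
job $J_j$ runs at speed at most $\lambda q_j$, with equality for $J_n$.

A job $J_j$ that finishes at time $t$ satisfies
$q_j/\alpha\le p_j\le\lambda tq_j$, so $\lambda t\ge1/\alpha$. By time $t$, the job
$J_n$ has therefore received $\lambda tq_n\ge q_n/\alpha\ge p_n/r$ units of
processing. It follows that $J_n$ is mandatory for at most $(1-\frac1r)p_n$ units
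of time. Machines can idle only during that period, and at most $m-1$ of them do.
Hence
$$mC\le P+(m-1)\left(1-\frac1r\right)p_n\le\left(2m-1-\frac{m-1}r\right)T .$$
If $(m-1)r$ is an integer, the resulting ratio equals the first term in
Theorem~\ref{thm:plb}.
\end{proof}

\end{document}
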